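\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb E}\def\R{\mathbb R}\def\cH{\mathcal H}\def\cT{\mathcal T}
\def\bw{\mathbf w}\def\bs{\mathbf s}\def\bx{\mathbf x}\def\by{\mathbf y}
\def\ba{\mathbf a}\def\bd{\mathbf d}\def\be{\mathbf e}
\def\bu{\mathbf u}\def\bv{\mathbf v}
\def\disp{\le_{\rm disp}}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\tr}{tr}

\title{Learning Sparse Dictionaries with Infomax:\\
Global Convergence and a Saddle-to-Minimum Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Infomax loss of Bell and Sejnowski on the standard model of complete dictionary learning: $\bx=M\bs$, where $M$ is any invertible matrix and $\bs$ is Bernoulli--Gaussian.
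The true dictionary has long been known to be a stable fixed point, but local stability does not say whether other stable fixed points exist.
We prove that there are none, in every dimension and at every sparsity level $\theta\le1/2$, however small.
Consequently, natural gradient flow recovers all atoms at once from almost every initialization, without whitening or deflation.
With polynomially many samples, every local minimum of the empirical loss is close to a true solution, regardless of the condition number of $M$.
The result depends on both the smoothness of the penalty and the absence of constraints.
Infomax is the case $g=1/2$ of the penalty $g^{-1}\log\cosh(gy)$.
For every $g>4\sqrt2/\pi$, including the $\ell_1$ limit, finite projective planes give spurious local minima when $\theta$ is small.
Imposing orthogonality after whitening gives spurious local minima for every gain and small $\theta$, already in dimension seven.
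\end{abstract}

\section{Introduction}

Consider an algorithm that observes linear mixtures of sparse signals and tries to undo the mixing by descending a negative log-likelihood.
The loss has one minimizer for each ordering and choice of signs of the signals, and between these lie fixed points whose outputs are still mixtures.
If one such point is a strict local minimum, descent fails from an open set of initializations, and more data does not help.

To be specific, let $\bx=M\bs\in\R^n$ with $M$ invertible, and
\begin{equation}\label{eq:model}
 s_j=\chi_jZ_j/\sqrt{\theta_j},\qquad \chi_j\sim{\rm Bernoulli}(\theta_j),\quad Z_j\sim\mathcal N(0,1),
\end{equation}
all independent.
An unmixing matrix $\widetilde W$ produces the outputs $\by=\widetilde W\bx=W\bs$, where $W=\widetilde WM$ has rows $\bw_1,\dots,\bw_n$.
Up to an additive constant, the loss is
\begin{equation}\label{eq:loss}
 L(W)=\sum_{i=1}^n\E\,G(\bw_i^T\bs)-\log|\det W|,\qquad G(y)=\frac1g\log\cosh(gy).
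\end{equation}
The gain $g=1/2$ gives the Infomax objective of \citet{bell}.
It is the likelihood under a logistic prior \citep{cardoso} and remains a standard tool in neuroscience \citep{ablin}.
The limit $g=\infty$ is the $\ell_1$ penalty $G(y)=|y|$.
The usual training dynamics is the natural gradient flow \citep{amari96,laheld}
\begin{equation}\label{eq:flow}
 \frac{d}{dt}W=-R(W)\,W,\qquad R(W)=\E[G'(\by)\by^T]-I .
\end{equation}
The same equation holds for $\widetilde W$, so it can be run without knowing $M$.
We call $W$ \emph{separating} if each row and each column has exactly one nonzero entry.
In that case $\widetilde W^{-1}$ is the dictionary $M$, up to the order and scale of its columns.

\citet{amari97} determined when a separating fixed point of \eqref{eq:flow} is stable; see \citet{forre} for a recent account.
The belief that such algorithms succeed whenever the prior and the sources have kurtoses of the same sign is known as the one-bit-matching conjecture \citep{xu98}.
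The positive results on it replace \eqref{eq:loss} by a cumulant approximation \citep{liu,ma,xu07}.
It cannot hold for all sources: \citet{ge} found spurious optima numerically, and \citet{wei} did so for the related FastICA algorithm.
These works leave open the case of sparse sources.

The dictionary learning literature obtains global guarantees for the model \eqref{eq:model} by changing the problem.
\citet{spielman} find one row at a time by linear programming when $\theta=O(n^{-1/2})$.
\citet{sun} reach every $\theta<1/2$ by showing that a $\log\cosh$ loss for one row has no spurious minimum on the sphere.
They precondition the data, and their sample bound grows with the condition number of $M$.
\citet{zhai} learn all rows together by maximizing fourth powers over the orthogonal group, and \citet{jin} recently proved that the corresponding population objective has no spurious maximum.
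Without orthogonality, \citet{hu} identified the global optimum of the $\ell_1$ version of \eqref{eq:loss}, which does not settle whether descent finds it.

We determine all local minima of the Infomax loss on this model, and we show that two natural modifications of it fail. Our results are the following:
\begin{itemize}
\item for $g\le1/2$ and $\theta_j\le1/2$, every fixed point is either a separating global minimum or a strict saddle (Section~\ref{sec:fixed});
\item the flow \eqref{eq:flow} converges to a separating matrix from almost every initialization (Section~\ref{sec:conv});
\item with a number of samples polynomial in $n$ and $1/\theta$, every approximate local minimum of the empirical loss is approximately separating (Section~\ref{sec:samples});
\item spurious minima appear for sparse sources if the gain exceeds $4\sqrt2/\pi$, or if $W$ is constrained to be orthogonal (Section~\ref{sec:transition}).
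\end{itemize}

\subsection{Notation}

Vectors are bold, $\be_j$ is a standard basis vector, and $\circ$ is the entrywise product.
The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.
We put $\theta=\min_j\theta_j$ and $\Phi(\bw)=\E\,G(\bw^T\bs)$.
The matrix $A$ has rows $\ba_i=\nabla\Phi(\bw_i)$, so $R=AW^T-I$, and $W$ is a fixed point exactly when $A=W^{-T}$.
For a direction $D=EW$ with rows $\bd_i$, the curvature of the loss is
\begin{equation}\label{eq:hess}
 \cH(E)=\frac{d^2}{dt^2}L(W+tD)\Big|_{t=0}=\sum_i\bd_i^T\nabla^2\Phi(\bw_i)\bd_i+\tr(E^2).
\end{equation}
A fixed point is a \emph{strict saddle} if $\cH(E)<0$ for some $E$.
A row is \emph{mixed} if it has at least two nonzero entries.

\subsection{One-Dimensional Integrals}

The derivatives of $\Phi$ reduce to averages over a single frequency. For finite $g$, define
\[
 k(\xi)=\frac{\xi/g}{\sinh(\pi\xi/2g)},\qquad F(\xi)=\E\cos(\xi\bw^T\bs),\qquad
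 \rho_j(\xi)=\frac1{\theta_j+(1-\theta_j)e^{\xi^2/2\theta_j}} .
\]
Let $\kappa=\int_0^\infty kF=\E\,G''(\bw^T\bs)$, let $X$ have density $kF/\kappa$ on $(0,\infty)$, and set
\[
 r_j=\E\,\rho_j(w_jX),\qquad \nu_j=-\E\,[w_jX\rho_j'(w_jX)] .
\]
Note that $0<r_j\le1$, with $r_j=1$ exactly when $w_j=0$.

\begin{lemma}\label{lem:der}
We have $\partial_j\Phi(\bw)=\kappa r_jw_j$ and $\nabla^2\Phi(\bw)\preceq\kappa\diag(r_j-\nu_j)$.
If $w_j=0$, then $\nabla^2\Phi(\bw)\be_j=\kappa\be_j$.
\end{lemma}

The proof is a Fourier calculation (Appendix~\ref{app:der}).
For the row $\bw_i$ we write $\kappa_i$ and $r_{ij}$.
The following assumption is in force throughout Section~\ref{sec:learn}.

\begin{assumption}\label{ass}
The gain satisfies $0<g\le1/2$, and $0<\theta_j\le1/2$ for all $j$.
\end{assumption}

The sources may have different sparsity levels, and their excess kurtosis $3(1-\theta_j)/\theta_j$ may be arbitrarily large.

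\section{Learning the Dictionary}\label{sec:learn}

\subsection{Fixed Points}\label{sec:fixed}

An output has curvature $\kappa$ along a source that it does not contain, and slope $\kappa r_jw_j$ along one that it does.
Our main estimate bounds the curvature in the second case in terms of these two quantities.

\begin{proposition}[Curvature Inequality]\label{prop:curv}
If $\bw^T\nabla\Phi(\bw)\le1.04$, then
\begin{equation}\label{eq:curv}
 \nabla^2\Phi(\bw)\preceq\kappa\diag(r_1^2,\dots,r_n^2).
\end{equation}
\end{proposition}

Every row of a fixed point has $\bw^T\nabla\Phi(\bw)=1$. The small extra room is used in Section~\ref{sec:samples}.

\begin{proof}[Proof sketch]
Regard $\xi\mapsto\rho_j(w_j\xi)$ as the survival function of a variable $Y$ independent of $X$.
Then $r_j$ and $\nu_j$ are the distribution function and the density of $\log(X/Y)$ at zero.
The bound we need is $\nu_j\ge r_j(1-r_j)$, and it holds if $\log(X/Y)$ is less dispersed than a logistic variable.
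The hypothesis bounds $\E|\bw^T\bs|$, which prevents $F$ from dropping quickly and so limits the dispersion of $\log X$.
We finish by comparing with a product of independent variables whose logarithm is exactly logistic.
Appendix~\ref{app:curv} has the details.
\end{proof}

\begin{theorem}[No Spurious Minima]\label{thm:main}
For every $n$, each fixed point of \eqref{eq:flow} that is not separating is a strict saddle.
There are exactly $2^nn!$ separating fixed points. They are global minima of $L$ with positive definite Hessian.
\end{theorem}

\begin{proof}
At a fixed point, $P=A\circ W$ has entries $P_{ij}=\kappa_ir_{ij}W_{ij}^2\ge0$.
Its rows and columns sum to one because $A=W^{-T}$.
In particular, a row that is not mixed shares its column with no other row.

Suppose that $W$ is not separating.
Among all entries of mixed rows, choose one with the smallest $r_{ij}$, and relabel so that it is $(1,1)$. Put
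\[
 r=r_{11}<1,\qquad m=P_{11}\in(0,1),\qquad c=\kappa_1r,
\]
so that $A_{11}=cW_{11}$ and $cW_{11}^2=m$.
Every row with $W_{i1}\neq0$ is mixed, hence
\begin{equation}\label{eq:pivot}
 r\le r_{1j}\le1\quad\text{and}\quad r\le r_{i1}\le 1\qquad\text{for all }i,j .
\end{equation}
Define the averages $\mu,\omega\in[r,1]$ by
$\sum_{i\ge2}P_{i1}r_{i1}=(1-m)\mu$ and $\sum_{j\ge2}P_{1j}r_{1j}=(1-m)\omega$.
We move source $1$ into output $1$ and compensate in the other outputs:
\[
 \bd_1=\be_1-A_{11}\bw_1,\qquad
 \bd_i=-cW_{i1}\bigl(r_{i1}\bw_1+(1-r_{i1})W_{11}\be_1\bigr)\quad(i\ge2).
\]
Since $E_{il}=\bd_i^T\ba_l$ and $\bw_1^T\ba_l=\delta_{1l}$, we have $E_{11}=0$ and, for $i,l\ge2$,
\[
 E_{1l}=A_{l1},\qquad E_{i1}=-cW_{i1}\bigl(r_{i1}+(1-r_{i1})m\bigr),\qquad
 E_{il}=-cW_{11}W_{i1}(1-r_{i1})A_{l1}.
\]
Therefore
\begin{equation}\label{eq:t1}
 \tr(E^2)=c(1-m)\bigl[-2\mu-2m(1-\mu)+m(1-m)(1-\mu)^2\bigr].
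\end{equation}
Applying \eqref{eq:curv} to the first row gives
\begin{equation}\label{eq:t2}
 \bd_1^T\nabla^2\Phi(\bw_1)\bd_1\le\kappa_1r^2(1-m)^2+A_{11}^2\sum_{j\ge2}P_{1j}r_{1j}
 =c(1-m)\bigl[r(1-m)+m\omega\bigr].
\end{equation}
For $i\ge2$, the vector $\bd_i$ has first entry $-cW_{i1}W_{11}$ and other entries $-cW_{i1}r_{i1}W_{1j}$.
So \eqref{eq:curv} bounds its contribution by $c^2\kappa_iW_{i1}^2r_{i1}^2\|\bw_1\|^2=c^2P_{i1}r_{i1}\|\bw_1\|^2$.
Also $c\|\bw_1\|^2=\sum_jP_{1j}\,r/r_{1j}$, and $r/x\le1+r-x$ for $x\in[r,1]$. Hence
\begin{equation}\label{eq:t3}
 \sum_{i\ge2}\bd_i^T\nabla^2\Phi(\bw_i)\bd_i\le c(1-m)\,\mu\bigl[1-(1-m)(\omega-r)\bigr].
\end{equation}
Adding \eqref{eq:t1}--\eqref{eq:t3}, we find
\[
 -\frac{\cH(E)}{c(1-m)}\ge(1-m)(\mu-r)+m(1-\mu)\bigl[1-(1-m)(1-\mu)\bigr]+\mu(1-m)(\omega-r)+m(1-\omega).
\]
All four terms are nonnegative. The last two give
\begin{equation}\label{eq:neg}
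 \cH(E)\le-c\,m(1-m)^2\,r(1-r)<0 .
\end{equation}

Now consider separating fixed points.
The equation $\E[ts_jG'(ts_j)]=1$ has a unique positive solution $t_j$, since its left side increases from $0$ to $\infty$.
So these points are $\diag(t_j)$ and its signed row permutations, and they have equal loss.
The sublevel sets of $L$ are compact (Appendix~\ref{app:der}), so a global minimum exists, and by \eqref{eq:neg} it is one of them.
At $\diag(t_j)$,
\[
 \cH(E)=\sum_i\bigl(1+t_i^2\partial_i^2\Phi(\bw_i)\bigr)E_{ii}^2
 +\sum_{i<j}\bigl(\kappa_it_j^2E_{ij}^2+\kappa_jt_i^2E_{ji}^2+2E_{ij}E_{ji}\bigr).
\]
This is positive definite because $\Phi$ is convex and $\kappa_it_i^2=1/r_{ii}>1$.
\end{proof}

\paragraph{Comparison to $\ell_4$ Maximization}
\citet{jin} also leaves each bad stationary point along an explicit direction of rank two.
There the objective is a sum over the entries of an orthogonal matrix.
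Here the entries of a row interact, $W$ need not be orthogonal, and the $r_{ij}$ can be arbitrarily small.
The weights $r_{i1}$ in $\bd_i$ handle this last difficulty: the compensation changes from a rotation, when $r_{i1}\approx1$, to a rescaling of the first column, when $r_{i1}\approx0$.

\subsection{Global Convergence}\label{sec:conv}

\begin{theorem}[Global Convergence]\label{thm:conv}
The flow \eqref{eq:flow} converges from every invertible initialization.
For Lebesgue almost every initialization, its limit is a separating global minimum.
\end{theorem}

\begin{proof}[Proof sketch]
The loss need not be analytic where $W$ has zero entries.
It is, however, definable in an o-minimal structure on compact sets, which forces trajectories to have finite length.
The initializations attracted to strict saddles form a null set. See Appendix~\ref{app:conv}.
\end{proof}

\subsection{Polynomially Many Samples Suffice}\label{sec:samples}

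Let $L_N$ be \eqref{eq:loss} with the expectation replaced by an average over $N$ independent samples.
Call $W$ \emph{$\delta$-stable} for a loss if the corresponding $R$ and $\cH$ satisfy $\|R\|\le\delta$ and $\cH(E)\ge-\delta\|E\|^2$ for all $E$.
Every local minimum is $\delta$-stable, and for $L_N$ the property can be checked from the outputs alone.

\begin{theorem}[Finite Samples]\label{thm:samples}
There is a constant $C$ depending only on $g$ with the following property.
Let $\eta,\varepsilon\in(0,1)$, $\delta=(\eta\theta/n)^C$ and $N\ge\varepsilon^{-2}\delta^{-4}$.
With probability at least $1-\varepsilon$, every $\delta$-stable point of $L_N$ admits a permutation $\sigma$ with
\[
 W_{i\sigma(i)}^2\ge(1-\eta)\|\bw_i\|^2\qquad\text{for all }i .
\]
\end{theorem}

Thus each output draws all but a fraction $\eta$ of its variance from its own source.
Nothing in the statement depends on $M$.
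The proof, in Appendix~\ref{app:samples}, tracks the errors in \eqref{eq:neg}.

\section{Saddle-to-Minimum Transition}\label{sec:transition}

One might expect a sharper penalty to suit sparse sources better. We show that it creates traps.
In this section all $\theta_j$ equal $\theta$.

\begin{theorem}[Saddle-to-Minimum]\label{thm:trap}
Let $4\sqrt2/\pi<g\le\infty$.
For all sufficiently small $\theta$ and all $n\ge\theta^{-2}$, the loss $L$ has a strict local minimum that is neither separating nor global.
\end{theorem}

\begin{proof}[Proof sketch]
Index the sources by the points, and the outputs by the lines, of a projective plane of order $q\asymp1/\theta$.
For each gain there is a fixed point at which every output is close to an equal-weight average of the sources on its line.
For $g\le1/2$ it is a strict saddle by Theorem~\ref{thm:main}.
Two lines share only one point, so reweighting sources within lines produces almost no negative curvature in the determinant term.
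An escape must therefore move sources into new outputs, at curvature cost $\kappa$.
This cost is prohibitive when \eqref{eq:curv} fails by a fixed margin, which happens for $g>4\sqrt2/\pi$.
Appendix~\ref{app:trap} contains the proof.
\end{proof}

Classifying a symmetric average by its transverse curvature is the method that \citet{simsek} use for a single neuron with correlated targets.
Projective planes appear in \citet{banica} as local maxima of the entrywise $\ell_1$ norm on the orthogonal group.

A second common choice is to whiten the data and require $W\in O(n)$, as symmetric FastICA does \citep{hyvarinen}.
This loses the guarantee even at $g=1/2$.

\begin{proposition}[Orthogonal Constraint]\label{prop:orth}
There is an absolute constant $C$ such that, if $n\ge7$, $\theta\le1/2$ and $C\sqrt\theta\le g<\infty$, the restriction of $L$ to $O(n)$ has a strict local minimum that is neither separating nor global.
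\end{proposition}

\begin{remark}
Without the constraint, the determinant enlarges the rows until $\E[y_iG'(y_i)]=1$.
Under the constraint this quantity is $O(\sqrt\theta)$ for rows with few nonzero entries, so whitening acts like a large gain.
The proposition also covers the loss of \citet{sun}, summed over the rows of an orthogonal matrix, once their smoothing parameter is at most $1/C$.
\end{remark}

\section{Discussion}

\paragraph{Limitations} Our results leave the following points open.
\begin{itemize}
\item The transition is located only between $g=1/2$ and $g=4\sqrt2/\pi\approx1.80$. In particular, the variant $G'=\tanh$, which is $g=1$, is not decided.
\item The model is noiseless, its nonzero coefficients are Gaussian, and $\theta_j\le1/2$. The proof of \eqref{eq:neg} uses only \eqref{eq:curv} and the form of the gradient, so an extension to other sources comes down to these two facts about a single row.
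\item We give no rate for the flow and have not optimized the exponent in Theorem~\ref{thm:samples}. With finitely many samples, recovery is approximate rather than exact.
\end{itemize}

\appendix

\section{Derivatives of the Loss}\label{app:der}

\begin{proof}[Proof of Lemma~\ref{lem:der}]
The Fourier transform of ${\rm sech}^2$ gives $G''(y)=\int_0^\infty\cos(\xi y)k(\xi)\,d\xi$.
Integrating twice and taking expectations,
\[
 \Phi(\bw)=\int_0^\infty\bigl(1-F(\xi)\bigr)\frac{k(\xi)}{\xi^2}\,d\xi,\qquad
 F(\xi)=\prod_j\bigl(1-\theta_j+\theta_je^{-w_j^2\xi^2/2\theta_j}\bigr).
\]
We have $\partial F/\partial w_j=-\xi^2w_j\rho_j(w_j\xi)F$.
Since $k$ decays exponentially, $\Phi$ is smooth and we may differentiate under the integral.
This gives the formula for $\partial_j\Phi$ and
\[
 \nabla^2\Phi=\kappa\diag(r_j-\nu_j)-\kappa\,\E\bigl[X^2\,\bv(X)\bv(X)^T\bigr],\qquad v_j(\xi)=w_j\rho_j(w_j\xi).
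\]
Both claims about the Hessian follow.
\end{proof}

\paragraph{Elementary bounds}
Given the $\chi_j$, the output $\bw^T\bs$ is Gaussian with variance $V=\sum_j\chi_jw_j^2/\theta_j\le\|\bw\|^2/\theta$.
Thus $\E\sqrt V\ge\sqrt\theta\,\E V/\|\bw\|=\sqrt\theta\|\bw\|$.
Also $x(1-\tanh x)=2x/(e^{2x}+1)\le0.3$ for $x\ge0$. We obtain
\begin{equation}\label{eq:elem}
 \E|\bw^T\bs|\ge\sqrt{\theta/2}\,\|\bw\|,\qquad |y|-0.3/g\le yG'(y)\le|y|,\qquad G(y)\ge|y|-1/g .
\end{equation}
By \eqref{eq:elem} and Hadamard's inequality, $\|W\|$ is bounded on each sublevel set of $L$.
Since $\Phi\ge0$, $|\det W|$ is bounded below there.
So the sublevel sets are compact subsets of $GL(n)$.

\section{Learning the Dictionary}

\subsection{The Curvature Inequality}\label{app:curv}

Let a real random variable $\Xi$ be supported on an interval, in whose interior it has a continuous positive density.
Its \emph{profile} $I_\Xi(t)$ is the value of the density at the $t$-quantile.
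We write $\Xi\disp\Xi'$ if $I_\Xi\ge I_{\Xi'}$ on $(0,1)$.
This is the dispersive order, and it is unchanged if both variables are negated.
We use the following theorem of \citet{lewis}:
\begin{quote}
If $\Xi\disp\Xi'$, and $\Theta$ is independent of both and has a log-concave density, then $\Xi+\Theta\disp\Xi'+\Theta$.
\end{quote}

\begin{lemma}\label{lem:profile}
If $g\le1/2$ and $\bw^T\nabla\Phi(\bw)\le1.04$, then $I_{\log X}(t)\ge3t(1-t)/(3-t)$.
\end{lemma}

\begin{proof}
Rescaling $X$ does not change $I_{\log X}$.
We use the variable $u=\pi\xi/2g$ and put $k_0(u)=u/\sinh u$ and $f(u)=F(\xi)$.
Both functions are nonincreasing and equal to one at zero, and $\int_0^\infty k_0=\pi^2/4$.
Moreover, $f=\E e^{-V\xi^2/2}$ is convex as a function of $u^2$.

\emph{Decay of $f$.}
The maximum of $(1-e^{-z})^2/z$ over $z>0$ occurs where $e^z=1+2z$.
There $z>5/4$, and the value is $4z/(1+2z)^2<5/12$.
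By \eqref{eq:elem}, $g\,\E|\bw^T\bs|\le0.52+0.3$. Hence
\begin{equation}\label{eq:f}
 1-f(u)\le\sqrt{5/24}\;\xi\,\E\sqrt V=\sqrt{5/(12\pi)}\;u\,g\,\E|\bw^T\bs|\le0.3u .
\end{equation}
Define
\[
 S_1(u)=\frac{uk_0(u)f(u)}{\int_0^uk_0f},\qquad S_2(u)=\frac{uk_0(u)f(u)}{\int_u^\infty k_0f}.
\]
If $u$ is the $t$-quantile, then $S_1=I_{\log X}(t)/t$ and $S_2=I_{\log X}(t)/(1-t)$.
So the lemma is equivalent to $S_1+\frac23S_2\ge1$.

\emph{Bounds on $S_2$.}
As $f$ is nonincreasing, $u/S_2\le\int_u^\infty k_0/k_0(u)$.
For $v\ge u$ we have $k_0(v)/k_0(u)\le(v/u)e^{u-v}$, so this ratio is at most $1+1/u$.
For $u\le1$ it is also at most $\frac{\pi^2}4\frac{\sinh u}u-u\le\frac52(1+\frac u5)-u$. Thus
\[
 S_2\ge\frac{u^2}{1+u}\quad(u>0),\qquad S_2\ge\frac{2u}{5-u}\quad(u\le1).
\]

\emph{A bound on $S_1$ for $u\le2$.}
Here $1/2\le k_0\le1$ on $[0,u]$.
Splitting the integral at $u/2$ gives $\int_0^u(4v^2-u^2)k_0(v)\,dv\ge\frac12\cdot\frac{2u^3}3-\frac{u^3}3=0$.
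Convexity gives $f(v)\le1-(1-f(u))v^2/u^2$, and therefore $\int_0^uk_0f\le\frac{3+f(u)}4\int_0^uk_0$.
Next, $(vk_0)'=k_0\,(2-v\coth v)\ge k_0\,(1-v^2/3)$.
Since $k_0$ decreases, $\int_0^uv^2k_0\le\frac{u^2}3\int_0^uk_0$, so $uk_0(u)\ge(1-u^2/9)\int_0^uk_0$.
With \eqref{eq:f},
\[
 S_1\ge\Bigl(1-\frac{u^2}9\Bigr)\frac{40-12u}{40-3u}=1-\frac{u\,(81+40u-12u^2)}{9(40-3u)} .
\]

\emph{Conclusion.} There are four ranges.
\begin{itemize}
\item For $u\le1$, it suffices that $75-155u+100u^2-12u^3\ge0$. The left side is at least $75-155u+88u^2$, which has negative discriminant.
\item For $1\le u\le2$, it suffices that $12u^3-46u^2+119u-81\ge0$. This cubic is increasing and equals $4$ at $u=1$.
\item For $2\le u\le2.2$, we have $\frac23S_2\ge\frac89$ and $S_1\ge k_0(u)f(u)\ge0.49\cdot0.34>\frac19$.
\item For $u\ge2.2$, we have $\frac23S_2\ge1$. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curv}]
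By Lemma~\ref{lem:der}, it is enough to show $\nu_j\ge r_j(1-r_j)$ when $w_j\ne0$.
Let $X,Y,Y_0,T,U,Z$ be independent, with $\Pr[Y>\xi]=\rho_j(w_j\xi)$ and $\Pr[Y_0>\xi]=e^{-\xi^2/2}$ for $\xi\ge0$, $T$ standard exponential, $U$ uniform on $(0,1)$, and $Z$ standard normal.
The variables $\log Y_0$, $\log T$ and $\log U$ have log-concave densities, and so do their sums and differences.
We need four facts.

(i) \emph{$\log X\disp\log(T/U)$.}
The survival function of $T/U$ is $p=(1-e^{-\xi})/\xi$, and the profile of $\log(T/U)$ at $t=1-p$ is $p-e^{-\xi}$.
By Lemma~\ref{lem:profile}, it suffices that $p-e^{-\xi}\le3p(1-p)/(2+p)$.
This rearranges to
\[
 0\le2\xi^2+2\xi\sinh\xi-8(\cosh\xi-1)=\sum_{l\ge3}\frac{4l-8}{(2l)!}\,\xi^{2l}.
\]

(ii) \emph{$\log Y\disp\log Y_0$.}
Write $\Pr[Y>\xi]=e^{-\zeta(z)}$, where $z=w_j^2\xi^2/2\theta_j$ and $\zeta(z)=\log(\theta_j+(1-\theta_j)e^z)$.
The function $\zeta$ is convex with $\zeta(0)=0$.
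At survival probability $e^{-\zeta}$, the profile of $\log Y$ is $2z\zeta'e^{-\zeta}\ge2\zeta e^{-\zeta}$.
The right side is the profile of $\log Y_0$.

(iii) \emph{$\log Y$ has a log-concave density.}
The log-density $\ell$ of $w_j^2Y^2/2\theta_j$ satisfies $\ell'=1-2\zeta'$, and $\zeta'\ge1-\theta_j\ge1/2$.
So $\ell$ is concave and nonincreasing, and $x\mapsto x+\ell(e^x)$ is concave.

(iv) \emph{$\log U\disp\log|Z|$.}
The first profile equals $t$. The second is at most $t$, because $|Z|$ has a decreasing density.

Three applications of the Lewis--Thompson theorem now give
\[
 \log\frac XY\ \disp\ \log\frac T{UY}\ \disp\ \log\frac T{UY_0}\ \disp\ \log\frac T{|Z|Y_0}.
\]
The product $ZY_0$ has characteristic function $1/(1+\xi^2)$, so $|Z|Y_0$ is standard exponential.
The last variable is therefore standard logistic, with profile $t(1-t)$.
Finally, $\log(X/Y)$ has distribution function $x\mapsto\E\rho_j(e^{-x}w_jX)$.
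Its value at $0$ is $r_j$ and its derivative there is $\nu_j$.
Hence $\nu_j\ge r_j(1-r_j)$.
\end{proof}

\subsection{Global Convergence}\label{app:conv}

We use three published results.
\begin{enumerate}
\item[(a)] \citep{dries} There is an o-minimal structure that defines all restricted analytic functions and every smooth $h:[0,1]\to\R$ of the following kind. The function $h$ extends holomorphically to a sector $\{0<|z|<b,\ |\arg z|<\phi\}$ with $b>1$ and $\phi>\pi/2$. On this sector $|h^{(l)}(z)|\le C^{l+1}(l!)^2$ for all $l$, and $h^{(l)}(z)\to h^{(l)}(0)$ as $z\to0$.
\item[(b)] \citep{kurdyka} If $h>0$ is $C^1$ and definable on a bounded open set, there is a positive increasing $C^1$ function $\Psi$ with $\|\nabla(\Psi\circ h)\|\ge1$ wherever $h$ is small enough.
\item[(c)] \citep{lee} For a $C^1$ self-map of a manifold with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set.
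\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Along the flow, $\frac d{dt}L=-\|R\|^2$.
So the trajectory stays in a compact subset of $GL(n)$, and $L$ decreases to a limit $L_*$.

The function $\Phi$ is a finite linear combination of terms $\Gamma(\sum_j\chi_jw_j^2/\theta_j)$, where
$\Gamma(V)=\int_0^\infty(1-e^{-V\xi^2/2})k(\xi)\xi^{-2}d\xi$.
On $|\arg\xi|\le3\pi/8$, the function $k$ is holomorphic and decays exponentially.
Integrating along the ray $\arg\xi=-\frac12\arg V$ extends $\Gamma$ to $|\arg V|<3\pi/4$.
For $l\ge1$ this gives $|\Gamma^{(l)}(V)|\le\int|\xi|^{2l-2}|k(\xi)|\,|d\xi|\le C^{l+1}(l!)^2$, and the derivatives are continuous at $0$.
By (a), after rescaling $V$, the loss is definable on each of its sublevel sets.

If $L$ reaches $L_*$, the trajectory is stationary.
Otherwise apply (b) to $h=L-L_*$ on $\{L_*<L<L_*+1\}$.
There $\|R\|$, $\|\nabla L\|$ and $\|\frac d{dt}W\|$ are comparable, so eventually $-\frac d{dt}\Psi(h)$ is at least a constant times $\|\frac d{dt}W\|$.
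The trajectory thus has finite length and converges to a fixed point.

At a fixed point, the linearized flow in the coordinates $E$ is minus the symmetric operator of the form $\cH$.
At a strict saddle it has a positive eigenvalue.
Apply (c) to the time-one map and use Theorem~\ref{thm:main}.
\end{proof}

\subsection{Finite Samples}\label{app:samples}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $g$, and $O_*$ also hides fixed powers of $n/\theta$.

\emph{Bounds on one row.}
Let $W$ be $2\delta$-stable for the population loss, with $2\delta\le0.04$, and let $P=A\circ W$.
The rows of $P$ sum to within $2\delta$ of one, so \eqref{eq:curv} and \eqref{eq:f} hold.
By \eqref{eq:f}, $1\lesssim\kappa_i\le g$, and the density of $X$ is bounded below on a fixed interval starting at $0$.
By \eqref{eq:elem}, $1\lesssim\|\bw_i\|\lesssim\theta^{-1/2}$.
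With $z=W_{ij}^2\xi^2/2\theta_j$, we have $e^{-z}\le\rho_j(W_{ij}\xi)\le2/(2+z)$.
Integrating gives $r_{ij}\gtrsim\theta$ and $\min(1,W_{ij}^2)\lesssim1-r_{ij}\lesssim W_{ij}^2/\theta$. Hence
\begin{equation}\label{eq:cmp}
 \theta W_{ij}^2\lesssim P_{ij}\lesssim1-r_{ij}\lesssim P_{ij}/\theta^2 .
\end{equation}
Also $W^{-T}=(I+R)^{-1}A$, so $\|W^{-1}\|=O_*(1)$ and $\|A-W^{-T}\|=O_*(\delta)$.
The columns of $P$ therefore sum to $1+O_*(\delta)$.

\emph{Every row is nearly pure.}
Let $\eta'=c_0\eta\theta^2/n$ with $c_0$ a small constant.
Call row $i$ nearly pure if $\max_jP_{ij}\ge1-\eta'$.
Suppose that some row is not, and let $(1,1)$ minimize $r_{ij}$ over the entries of such rows.
Each row has an entry $P_{ij}\gtrsim1/n$, so \eqref{eq:cmp} gives $1-r\gtrsim1/n$ and $m\gtrsim\theta^2/n$. Also $1-m\ge\eta'$.

By the column sums, no nearly pure row $i$ has its large entry in column $1$.
Such a row has $P_{i1}\le\eta'+2\delta$, so $1-r_{i1}\le1-r$ by \eqref{eq:cmp}.
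Thus \eqref{eq:pivot} holds.
Define $\mu$ and $\omega$ as the weighted averages of $(r_{i1})_{i\ge2}$ and $(r_{1j})_{j\ge2}$, with weights proportional to $P_{i1}$ and $P_{1j}$.
For the same direction as before, \eqref{eq:t1}--\eqref{eq:neg} hold with additive errors $O_*(\delta)$, and $\|E\|=O_*(1)$.
The right side of \eqref{eq:neg} has magnitude $\gtrsim\theta^4\eta'^2/n^2$.
This contradicts $2\delta$-stability when $C$ is large.

So all rows are nearly pure, and their large entries lie in distinct columns $\sigma(i)$.
By \eqref{eq:cmp}, $\sum_{j\ne\sigma(i)}W_{ij}^2\lesssim(\eta'+2\delta)/\theta$.
For small $c_0$, this sum is at most $\eta\|\bw_i\|^2$.

\emph{Concentration.}
Consider the functions $|\bw^T\bs|$, $G'(\bw^T\bs)s_j$ and $G''(\bw^T\bs)s_js_l$ for $\|\bw\|\le C_1\theta^{-1/2}$, with $C_1$ a large constant.
Each is Lipschitz in $\bw^T\bs$ with constant $\lesssim1+\|\bs\|^2$, and $\E\|\bs\|^6=O_*(1)$.
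Symmetrization and the contraction inequality \citep[Theorem 4.12]{lt} bound the expected uniform deviation of each empirical mean by $O_*(N^{-1/2})$.
By Markov's inequality, with probability at least $1-\varepsilon$ the deviations sum to $O_*(\varepsilon^{-1}N^{-1/2})=O_*(\delta^2)$.

On this event, let $W$ be $\delta$-stable for $L_N$.
By the middle bound in \eqref{eq:elem}, the empirical mean of $|\bw_i^T\bs|$ is $\lesssim1$.
The first bound in \eqref{eq:elem} and homogeneity then force $\|\bw_i\|\le C_1\theta^{-1/2}$.
So the empirical and population versions of $R$ and $\cH$ differ by $O_*(\delta^2)\le\delta$, and $W$ is $2\delta$-stable for $L$.
\end{proof}

\section{Saddle-to-Minimum Transition}\label{app:trap}

When all $\theta_j$ are equal, a matrix with a mixed row is never a global minimum, on $GL(n)$ or on $O(n)$.
Indeed, $\Gamma(V)=\E\,G(\sqrt VZ)$ is strictly concave for every $g\in(0,\infty]$.
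Jensen's inequality gives $\Phi(\bw)>\Phi(\|\bw\|\be_1)$ for mixed $\bw$.
With Hadamard's inequality, $L(W)>L(\diag(\|\bw_i\|))$.
It remains to construct the local minima.

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
After rescaling $W$, we may take $s_j=\chi_jZ_j$.
Fix $\beta\in(0,1)$, to be chosen below.
As $\theta\to0$, choose primes $q$ with $q\theta\to\beta$, which the prime number theorem allows.
Let $S$ be the line--point incidence matrix of the projective plane of order $q$, and let $J$ be the all-ones matrix.
Then $SS^T=qI+J$, and the rows and columns of $S$ sum to $q+1$.
An entry is \emph{on} if $S_{ij}=1$ and \emph{off} otherwise.
We first take $g<\infty$ and $n=q^2+q+1$.

Put $\gamma(V)=\E\,G''(\sqrt VZ)=\int_0^\infty k(\xi)e^{-V\xi^2/2}d\xi$.
It is strictly decreasing, $\gamma(0)=g$, $\gamma'$ is bounded, and
\begin{equation}\label{eq:gam}
 \gamma(V)+2V\gamma'(V)=\E\,[G''(\sqrt VZ)Z^2]\in[0,g].
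\end{equation}
With $V=\sum_j\chi_jw_j^2$ and $c_j=\E[\chi_j\gamma(V)]$, we have
\begin{equation}\label{eq:real}
 \partial_j\Phi=c_jw_j,\qquad \nabla^2\Phi=\diag(c_j)+2\,\E\bigl[\gamma'(V)(\chi\circ\bw)(\chi\circ\bw)^T\bigr].
\end{equation}
For $K\sim{\rm Poisson}(\beta)$ and $x>0$, define
\[
 \bar\kappa=\E\,\gamma(x^2K),\qquad \bar c=\E\,\gamma(x^2(K+1)),\qquad \bar h=\bar c+2x^2\,\E\,\gamma'(x^2(K+1)).
\]
Then $\bar h<\bar c<\bar\kappa$.

\emph{Step 1: the fixed point.}
Let $W=xS-(tx/q)(J-S)$.
The $c_j$ take two values, $c_{\rm on}$ and $c_{\rm off}$.
Counting the points on two, one or neither of two lines shows that $AW^T=I$ is equivalent to
\[
 (q+1)x^2c_{\rm on}+t^2x^2c_{\rm off}=1,\qquad
 c_{\rm on}-t(c_{\rm on}+c_{\rm off})+(1-1/q)\,t^2c_{\rm off}=0 .
\]
The off entries contribute $\theta t^2x^2\to0$ to $\E V$.
So $c_{\rm on}/\theta\to\bar c$ and $c_{\rm off}/\theta\to\bar\kappa$, locally uniformly in $(x,t)$.
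The limiting equations are $\beta x^2\bar c=1$ and $(1-t)(\bar c-t\bar\kappa)=0$.
The function $\beta x^2\bar c=\E[x^2K\gamma(x^2K)]$ increases strictly from $0$ to $\infty$, so the first equation has a unique root $x_*$.
Put $t_*=\bar c/\bar\kappa\in(0,1)$, evaluated at $x_*$.
The two equations change sign across opposite faces of arbitrarily small boxes around $(x_*,t_*)$.
The Poincar\'e--Miranda theorem gives exact solutions $(x,t)\to(x_*,t_*)$.
From now on, $\bar\kappa,\bar c,\bar h$ are evaluated at $x_*$.

\emph{Step 2: the choice of $\beta$.}
Let $b=\sqrt{2/\pi}$.
As $V\to\infty$, $\sqrt V\gamma(V)$ increases to $b$, and $V^{3/2}\gamma'(V)\to-b/2$.
Letting $\beta\to0$, we get $x_*\ge1/(\beta b)\to\infty$, then $x_*\bar c\to b$ and $\beta x_*\to1/b$.
Also $\bar\kappa\ge e^{-\beta}g$.
By \eqref{eq:gam}, each value of $K$ contributes a nonnegative amount to $\bar h$, and $K=1$ contributes $(1+o(1))\beta b/(2\sqrt2x_*)$. Thus
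\[
 \liminf_{\beta\to0}\frac{\bar\kappa\bar h}{\bar c^2}\ge\frac g{2\sqrt2\,b^2}=\frac{\pi g}{4\sqrt2}>1 .
\]
Fix $\beta$ with $\bar\kappa\bar h>\bar c^2$, and fix $\tau$ with $\bar c/\bar\kappa<\tau<\bar h/\bar c<1$.

\emph{Step 3: the determinant term.}
The singular values of $W$ are $\sqrt q\,x(1+t/q)$ and $x(q+1-qt)$, and the second is larger for small $\theta$.
So $\lambda=\|W^{-1}\|_{\rm op}^2=1/(qx^2(1+t/q)^2)$ satisfies $\lambda/\theta\to\bar c$.
Write each row of a direction as $\bd_i=\alpha_i\bw_i+\bu_i+\bv_i$, where $\bu_i$ is supported on the on entries and sums to zero, and $\bv_i$ is supported on the off entries.
Let $u$ and $v$ be the matrices with these rows. Then
\[
 \tr(E^2)=\sum_i(\alpha_i+\ba_i^T\bv_i)^2+\cT(u+v),\qquad
 \cT(D)=\sum_{i\ne l}(DW^{-1})_{il}(DW^{-1})_{li}.
\]
The quadratic form $\cT$ has norm at most $\lambda$.
The on and off entries of $A$ differ by $\sqrt{\lambda/q}$.
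So $(uW^{-1})_{il}=\sqrt{\lambda/q}\;u_{ij}$, where $j$ is the point common to lines $i$ and $l$. Hence
\begin{equation}\label{eq:plane}
 \cT(u)=\frac\lambda q\sum_j\Bigl[\Bigl(\sum_iu_{ij}\Bigr)^2-\sum_iu_{ij}^2\Bigr]\ge-\frac\lambda q\|u\|^2 .
\end{equation}
Since $u\perp v$, the quantity $\cT(u+v)-(1-\tau^2)\cT(u)$ is the trace pairing of a compression of $\cT$ with
\[
 \begin{pmatrix}\tau^2\|u\|^2&\|u\|\|v\|\\ \|u\|\|v\|&\|v\|^2\end{pmatrix}.
\]
This matrix has nonpositive determinant.
Its trace norm is therefore $\bigl((\tau^2\|u\|^2-\|v\|^2)^2+4\|u\|^2\|v\|^2\bigr)^{1/2}$, which is at most $\tau\|u\|^2+\|v\|^2/\tau$. It follows that
\[
 \cT(u+v)\ge-\lambda(\tau+1/q)\|u\|^2-\lambda\|v\|^2/\tau .
\]

\emph{Step 4: the row terms.}
Let $H=\nabla^2\Phi(\bw_i)\succeq0$.
By symmetry among the on entries, $\bu_i$ is $H$-orthogonal to $\bw_i$ and $\bv_i$.
If $j,l$ are two on entries, \eqref{eq:real} gives
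\[
 \bu_i^TH\bu_i=(H_{jj}-H_{jl})\|\bu_i\|^2=\theta(\bar h+o(1))\|\bu_i\|^2 .
\]
The $q^2$ off entries have size $O(1/q)$, and $\E(\chi^T\bv_i)^2\le(\theta+\theta^2q^2)\|\bv_i\|^2$.
So \eqref{eq:gam} and \eqref{eq:real} give
\[
 \bv_i^TH\bv_i\ge\bigl(c_{\rm off}-O(\theta^2)\bigr)\|\bv_i\|^2,\qquad
 |\bw_i^TH\bv_i|+|\ba_i^T\bv_i|=O(\theta)\|\bv_i\| .
\]
Combining these with Step 3,
\[
 \cH(E)\ge\tfrac12\sum_i\alpha_i^2+\theta\bigl(\bar h-\tau\bar c-o(1)\bigr)\|u\|^2+\theta\bigl(\bar\kappa-\bar c/\tau-o(1)\bigr)\|v\|^2 .
\]
This is positive definite for small $\theta$.

\emph{Step 5: larger dimensions.}
For small $\theta$ we have $q^2+q+1\le\theta^{-2}$.
For larger $n$, take $W\oplus W'$, where $W'$ is a positive diagonal fixed point.
The Hessian at $W'$ is positive definite by the last part of the proof of Theorem~\ref{thm:main}, which holds for every finite $g$.
The off-diagonal blocks $D_{12},D_{21}$ of a direction decouple from the rest and contribute
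\[
 p\|D_{12}\|^2+p'\|D_{21}\|^2+2\tr(D_{12}W'^{-1}D_{21}W^{-1}),
\]
where $p$ and $p'$ are the values of $\theta\,\E\gamma(V)$ in the two blocks.
Now $p/\theta\to\bar\kappa$, so $p>\|W^{-1}\|_{\rm op}^2$.
Also $p'>\|W'^{-1}\|_{\rm op}^2$, by the fixed point equation and the monotonicity of $\gamma$.
This contribution is thus positive definite as well.

\emph{Step 6: the case $g=\infty$.}
Now $\Phi(\bw)=b\,\E\|\chi\circ\bw\|$ is a norm.
Take $\beta=1/2$ and $W=xS\oplus x'I$, scaled so that $\Phi(\bw_i)=1$ for every row.
Then $1/x=b\,\E\sqrt{K'}\le b(q+1)\theta$, where $K'\sim{\rm Bin}(q+1,\theta)$, and $x$ has a finite positive limit.
Moreover, $(xS)^{-T}=(S-J/(q+1))/(qx)$.

Restricted to matrices with the support of $W$, the loss is smooth near $W$ and has zero gradient at $W$.
For two on entries $j,l$, with $K'$ the number of active on entries,
\[
 H_{jj}-H_{jl}\ge(b/x)\,\E\bigl[\chi_j(K'^{-1/2}-K'^{-3/2})\bigr],
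\]
which is at least a constant times $\theta$.
The computation \eqref{eq:plane} still applies, and $\lambda/q=O(\theta^2)$.
Row rescalings contribute $\sum_i\alpha_i^2$.
So $W$ is a strict local minimum of the restriction.

Now add a perturbation $v$ outside the support.
By conditioning on whether any source in the support of row $i$ is active, we see that $\Phi$ increases by at least $(1-\theta)^{q+1}\Phi(\bv_i)$ in that row.
Let $z_i$ be the sum of $\bv_i$ over the $q^2$ off entries of the plane, with $z_i=0$ for rows of the second block.
To first order, $\log|\det W|$ changes by at most $(b\theta/q)\sum_i|z_i|$.
By convexity and symmetry,
\[
 \Phi(\bv_i)\ge b\,|z_i|\,q^{-2}\,\E\sqrt{{\rm Bin}(q^2,\theta)}=(1+o(1))\,b\sqrt\theta\,|z_i|/q .
\]
For small fixed $\theta$, the net increase is thus at least a constant times $\|v\|$.
This dominates the remainder $O(\|D\|\|v\|)$, where $D$ is the total perturbation.
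So $W$ is a strict local minimum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:orth}]
We return to the normalization \eqref{eq:model}.
Let $Q$ be the circulant matrix with first row $\frac12(-1,1,1,0,1,0,0)$, indexed modulo $7$.
It is orthogonal, and any two rows, or any two columns, have exactly two nonzero positions in common.

We first show that no nonzero tangent vector to $O(7)$ at $Q$ has the form $Q\circ B$.
Suppose that rows $i,i'$ overlap in columns $j,j'$.
Differentiating the orthogonality of these rows, and of these columns, gives
\[
 B_{ij}+B_{i'j}=B_{ij'}+B_{i'j'},\qquad B_{ij}+B_{ij'}=B_{i'j}+B_{i'j'} .
\]
So $B_{ij}=B_{i'j'}$ and $B_{ij'}=B_{i'j}$.
Write $z_d(i)=B_{i,i+d}$.
For $d\in\{1,2,4\}$, rows $i,i+d$ overlap in columns $i+d,i+2d$.
Hence $z_d(i)=z_d(i+d)$ and $z_{2d}(i)=z_0(i+d)$.
So $B$ is constant on the support of $Q$, and the constant is zero because the rows keep unit length.

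Let $W=Q\oplus I$.
By compactness, there is an absolute constant $\varrho\in(0,1]$ such that every tangent vector $D$ at $W$ has squared norm at least $\varrho\|D\|^2$ outside the support of $W$.
The constant does not depend on $n$, since all nonzero entries of $D$ beyond the leading block lie outside the support.

By symmetry, $\nabla\Phi(\bw_i)=c_i\bw_i$ with $c_i\le\E|\bw_i^T\bs|\le2\sqrt\theta$.
So $W$ is critical on $O(n)$.
Also $\kappa_i\ge g(1-\theta)^4\ge g/16$.
By Lemma~\ref{lem:der} and the convexity of $\Phi$, the second derivative along the geodesic with velocity $D$ is
\[
 \sum_i\bigl(\bd_i^T\nabla^2\Phi(\bw_i)\bd_i-c_i\|\bd_i\|^2\bigr)\ge\bigl(\varrho g/16-2\sqrt\theta\bigr)\|D\|^2 .
\]
This is positive for $D\ne0$ when $g>32\sqrt\theta/\varrho$.
\end{proof}

\end{document}
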